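# A Short Proof of the Asymptotics of $\ell_2$ Regularized Network Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as DeepWalk and node2vec embed the vertices of a network by minimizing a loss over random subsamples of the graph. Davison (2022) showed that, under a sparsified graphon model and with an $\ell_2$ penalty, the Gram matrix of the embeddings converges to the minimizer of a trace-penalized population risk. We give a short, self-contained proof of this theorem, with rates at least as good as the original ones. The main observation is that the empirical risk is already strongly convex in the off-diagonal Gram entries, however sparse the graph is. It therefore suffices to control its gradient at one point. The proof needs no uniform convergence of the risk, chaining, subdifferential calculus for operators, or eigenvalue decay estimates. The same two lemmas also give a short proof of the companion theorem on minimal values.

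## 1 Introduction

Network embedding methods [4, 5] assign a vector $\omega_i\in\mathbb R^d$ to each vertex of a graph, for use in tasks such as node classification and link prediction. Training repeatedly draws a subsample $S$ of the graph and takes a gradient step on the sampled pairs. With weight decay, the function being minimized is

$$
\sum_{i\ne j}\mathbb P\big((i,j)\in S\big)\,\ell(\langle\omega_i,\omega_j\rangle,a_{ij})+\xi\sum_i\mathbb P\big(i\in\mathcal V(S)\big)\|\omega_i\|_2^2,
$$

where $(a_{ij})$ is the adjacency matrix. The penalty is a weighted trace of the Gram matrix of the embeddings.

The main theorem of Davison [1] (Theorem 2 there, stated in full as Theorem 7) identifies what such a method learns. If the graph comes from a graphon with latent variables $\lambda_i$, then the minimizers satisfy

$$
\frac1{n^2}\sum_{i,j}\big(\langle\widehat\omega_i,\widehat\omega_j\rangle-K_n^*(\lambda_i,\lambda_j)\big)^2=o_p(1)
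$$

at an explicit rate, where $K_n^*$ minimizes a population risk with a trace penalty. The original proof passes from the empirical risk to the population risk through a sequence of uniform approximations, and then uses the curvature of the population risk.

In this paper we use the curvature of the *empirical* risk. Under the assumptions of [1], every pair of vertices has weight at least of order $n^{-2}$, whether or not it is an edge. A Taylor expansion then bounds the squared error by a linear term, given by the gradient at one comparison matrix. The noise in this gradient is controlled by a maximum over sign vectors. Its mean has the right sign, up to a small error, because $K_n^*$ is a minimizer. The table shows what this removes from the proof of the main theorem.

| Ingredient in [1] | Replacement |
|---|---|
| Uniform approximations of the risk, and convergence of minimal values | One Taylor expansion |
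| A chaining bound imported from [2] | A maximum over $4^n$ pairs of sign vectors |
| KKT conditions for trace-class operators | A derivative along a line segment |
| Eigenvalue decay and eigenfunction bounds | Rounding $\lambda_i$ to a multiple of $1/d$ |
| Multinomial maximal inequalities and order statistics | The variance of a binomial variable |

One clause of the original statement needs a correction. When the penalty is exactly zero and the model is not a block model, a trace-class population minimizer need not exist (Remark 2). The convergence statement presupposes a regular minimizer, and we prove it for zero penalty as well.

### 1.1 Related works

**Guarantees for embedding methods:** The framework is due to Davison and Austern [2], who treat the unpenalized problem, and the theorems proved here are due to Davison [1]. From these works we keep three ideas: viewing a Gram matrix as a step kernel, using first-order optimality of $K_n^*$, and averaging over blocks by Jensen's inequality. Davison, Morgan and Ward [3] obtain the rate $(\max\{\log n,d\}/n\rho_n)^{1/2}$ for DeepWalk on block models with sparsity factor $\rho_n$, again by uniform concentration of the loss.

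**Low-rank matrix estimation:** Combining strong convexity with a gradient bound is a standard method for penalized estimators [6]. Ma and Ma [7] give an analysis of this kind for trace-penalized logistic network models. The additional issue here is that $K_n^*$ is a constrained and penalized fit to the graphon, so the gradient at the target is not centered, even asymptotically. For the companion theorem we use symmetrization and contraction, as in one-bit matrix completion [8, 9].

**Random matrices and graphon estimation:** Guédon and Vershynin [10] control the noise of a sparse graph in the $\ell_\infty\to\ell_1$ norm, and combine this with Grothendieck's inequality. We follow them in both respects, although only Corollary 3 needs that inequality. Second-moment bounds for this norm appear in [11]. Matching a sample to $m$ blocks at cost $(m/n)^{1/2}$ is a known device in graphon estimation [12]. Our two lemmas are versions of these known facts, and we prove both.

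## 2 Framework and assumptions of analysis

Let $\mathcal G_n$ be a graph on $[n]$. A subsample $S(\mathcal G_n)$ consists of a set of vertices $\mathcal V(S(\mathcal G_n))$ and a symmetric set of pairs of them. For $\boldsymbol\omega=(\omega_1,\dots,\omega_n)\in(\mathbb R^d)^n$, the regularized empirical risk is

$$
\mathcal R_n^\xi(\boldsymbol\omega):=\sum_{i\ne j}p_{ij}\,\ell(\langle\omega_i,\omega_j\rangle,a_{ij})+\xi_n\sum_ip_i\|\omega_i\|_2^2,
$$

where $p_{ij}=\mathbb P((i,j)\in S(\mathcal G_n)\mid\mathcal G_n)$ and $p_i=\mathbb P(i\in\mathcal V(S(\mathcal G_n))\mid\mathcal G_n)$. We take $0\le\xi_n=O(1)$ and allow $d$ to depend on $n$.

The loss is either the cross-entropy loss $\ell(y,x)=\log(1+e^y)-xy$, for which we set $q=1$, or the squared loss $\ell(y,x)=(y-x)^2$, for which we set $q=2$. Primes on $\ell$ denote derivatives in $y$. The following assumptions, which are implied by those of [1], hold throughout.

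**Assumption 1.** The $\lambda_i$ are i.i.d. uniform on $[0,1]$. Given $\boldsymbol\lambda=(\lambda_i)$, the $a_{ij}=a_{ji}$ for $i<j$ are independent $\mathrm{Bernoulli}(W_n(\lambda_i,\lambda_j))$ variables. Here $W_n=\rho_nW$ is symmetric with values in $[0,1]$, $\rho_n=O(1)$, and $n\rho_n\to\infty$.

**Assumption 2.** There are measurable functions $f_n,\tilde g_n$ and a sequence $s_n\to0$ such that, writing $f_{ij}=f_n(\lambda_i,\lambda_j,a_{ij})$ and $g_i=\tilde g_n(\lambda_i)$,

$$
e_n:=\max_{i\ne j}\Big|\frac{n^2p_{ij}}{f_{ij}}-1\Big|+\max_i\Big|\frac{np_i}{g_i}-1\Big|=O_p(s_n),\qquad \mathbb E f_{12}^2=O(\rho_n^{-1}).
$$

Define the averaged weights

$$
\tilde f_n(l,l',1)=f_n(l,l',1)W_n(l,l'),\qquad \tilde f_n(l,l',0)=f_n(l,l',0)(1-W_n(l,l')).
$$

**Assumption 3.** The functions $\tilde f_n(\cdot,\cdot,0)$, $\tilde f_n(\cdot,\cdot,1)$ and $\tilde g_n$ take values in $[M^{-1},M]$ for a constant $M$. In addition, one of the following holds:

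- a) they are constant on the cells of $\mathcal Q\times\mathcal Q$ (of $\mathcal Q$, for $\tilde g_n$), where $\mathcal Q$ is a fixed partition of $[0,1]$ into $\kappa$ parts of positive measure;
- b) they are Hölder continuous with a fixed exponent $\beta$ and a fixed constant.

Since $0\le W_n\le1$, Assumption 3 gives

$$
f_{ij}\ge M^{-1}\quad\text{for all }i\ne j,\qquad \mathbb Ef_{ij}\le2M. \tag{1}
$$

The first inequality is the source of the curvature that we use. For an $n\times n$ matrix $X$, put

$$
F_n(X):=\frac1{n^2}\sum_{i\ne j}f_{ij}\,\ell(X_{ij},a_{ij})+\frac{\xi_n}n\sum_ig_iX_{ii}.
$$

If $X$ is the Gram matrix of $\boldsymbol\omega$, then every term is non-negative, so

$$
|\mathcal R_n^\xi(\boldsymbol\omega)-F_n(X)|\le e_nF_n(X). \tag{2}
$$

## 3 Theoretical results

Let $d\mu_n=\tilde g_n(l)\,dl$, and let $T_K$ be the integral operator on $L^2(\mu_n)$ with kernel $K$. The population risk is

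$$
\mathcal J_n[K]:=\mathcal I_n[K]+\xi_n\operatorname{Tr}T_K,\qquad 
\mathcal I_n[K]:=\iint\sum_{x\in\{0,1\}}\tilde f_n(l,l',x)\,\ell(K(l,l'),x)\,dl\,dl'.
$$

The kernels that come from $d$-dimensional embeddings form the set

$$
\mathcal Z_d^{\ge0}(A):=\big\{K(l,l')=\langle\eta(l),\eta(l')\rangle\ :\ \eta:[0,1]\to[-A,A]^d\text{ measurable}\big\}.
$$

For these kernels $\operatorname{Tr}T_K=\int\|\eta\|_2^2\,d\mu_n$. As in [1], $\mathcal Z^{\ge0}$ denotes the weak\* closure of $\bigcup_d\mathcal Z_d^{\ge0}(A)$ in the trace class. We will see that it is the cone of positive trace-class kernels.

To treat both parts of Assumption 3 together, write

$$
u_n(\gamma):=\begin{cases}(\kappa/n)^{1/2}&\text{under Assumption 3a), where }\gamma\text{ plays no role},\\ n^{-\gamma/(1+2\gamma)}&\text{under Assumption 3b).}\end{cases}
$$

### 3.1 Guarantees on the learned embedding vectors

We number the two theorems as in [1]. The first concerns minimal values. Our proof of the main theorem does not use it.

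**Theorem 1.** *For every fixed $A>0$, both minima below are attained, and*

$$
\Big|\min_{\boldsymbol\omega\in([-A,A]^d)^n}\mathcal R_n^\xi(\boldsymbol\omega)-\min_{K\in\mathcal Z_d^{\ge0}(A)}\mathcal J_n[K]\Big|=O_p\Big(s_n+\frac{d^q}{\sqrt{n\rho_n}}+u_n(\beta)\Big).
$$

The second is the main theorem.

**Theorem 2.** *i) The set $\mathcal Z^{\ge0}$ does not depend on $A$. The risk $\mathcal J_n$ has at most one minimizer $K_n^*$ over it, and has one whenever $\xi_n>0$. Under Assumption 3a), the minimizer exists for all $\xi_n\ge0$. In that case it is constant on the cells of $\mathcal Q\times\mathcal Q$, is given by a finite-dimensional convex program, has rank at most $\kappa$, and is bounded uniformly in $n$.*

*ii) Suppose that one of the following holds.*

- *(I) Assumption 3a) holds and $d\ge\operatorname{rank}K_n^*$. Put $\delta_n=0$.*
- *(II) Assumption 3b) holds, and there are minimizers $K_n^*$ which are uniformly bounded and Hölder continuous with a fixed exponent $\beta^*$ and a fixed constant. Put $\delta_n=d^{-\beta^*}$ and $\gamma=\min\{\beta,\beta^*\}$.*

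*Let $A'=\max\{1,\sup_n\|K_n^*\|_\infty\}$ and fix $A_1,A_2\ge A'$. Then any sequence of minimizers $\widehat{\boldsymbol\omega}$ of $\mathcal R_n^\xi$ over $([-A_1,A_1]^d)^n$ with $\max_{i,j}|\langle\widehat\omega_i,\widehat\omega_j\rangle|\le A_2$ satisfies*

$$
\frac1{n^2}\sum_{i,j}\big(\langle\widehat\omega_i,\widehat\omega_j\rangle-K_n^*(\lambda_i,\lambda_j)\big)^2=O_p\Big(s_n+\frac d{\sqrt{n\rho_n}}+u_n(\gamma)+\delta_n\Big). \tag{3}
$$

*The same holds if the bound by $A_2$ is imposed as a constraint in the minimization.*

The right side of (3) is $o_p(1)$ for bounded $d$ under (I), and for $d=\lceil(n\rho_n)^{1/4}\rceil\ll n$ under (II). Appendix A proves two lemmas, Appendix B proves Theorem 2, and Appendix C proves Theorem 1.

**Remark 1 (the original rates follow).** Let

$$
r_n=s_n+(d^{2q+1}/n\rho_n)^{1/2}+t_n,
$$

where $t_n=(\log\kappa/n)^{1/2}$ under Assumption 3a) and $t_n=(\log n)^{1/2}n^{-\beta/(1+2\beta)}$ under Assumption 3b). The rate in [1] is $r_n$ for Theorem 1 and for case (I). For case (II) it is $r_n+d^{-\beta^*}+(\log n/n)^{\gamma/2}$.

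Since $\kappa$ is fixed, $u_n(\beta)=O(r_n)$ under either assumption. In case (II) we also have

$$
u_n(\beta^*)\le\max\{d^{-\beta^*},(d/n)^{1/2}\},
$$

as one sees by comparing $d$ with $n^{1/(1+2\beta^*)}$. Our bounds therefore imply the original ones for every sequence $d$.

The statement in [1] also allows a Hölder minimizer together with Assumption 3a). By part i), such a minimizer is constant, so case (I) covers it for every $d\ge1$.

**Remark 2 (zero penalty).** The existence argument in [1] divides by $\xi_n$, and the case $\xi_n=0$ is referred to [2]. With $\mathcal Z^{\ge0}$ defined inside the trace class, existence can fail when $\xi_n=0$ under Assumption 3b). Appendix D gives an example. Part i) proves existence in all other cases, and part ii) allows $\xi_n=0$.

Changing one line of the proof removes any upper restriction on the dimension.

**Corollary 3.** *In (3), the term $d/\sqrt{n\rho_n}$ can be replaced by $1/\sqrt{n\rho_n}$. The error is thus $o_p(1)$ for every sequence $d\ge\operatorname{rank}K_n^*$ under (I), and for every sequence $d\to\infty$ under (II).*

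See Appendix D for the proof.

## 4 Conclusion

Convergence of $\ell_2$ regularized network embeddings follows from one expansion of the empirical risk. The non-convex rank constraint causes no difficulty, because the minimizer is compared with only one feasible point.

The limitations of the original theorem remain. It concerns global minimizers with bounded Gram entries, and outside block models it assumes regularity of $K_n^*$. We do not claim that the rates are optimal.

## Appendix A. Useful lemmata

The positive constants $c,C$ may change from line to line, and do not depend on $n$ or $d$. We write $\varepsilon_k$ or $\varepsilon_{ij}$ for independent uniform signs, independent of everything else.

We use the symmetrization inequality [13, Lemma 6.3]. For independent integrable random continuous functions $Z_1,\dots,Z_N$ on a compact metric space, it states that

$$
\mathbb E\sup_t\Big|\sum_k\big(Z_k(t)-\mathbb EZ_k(t)\big)\Big|\le2\,\mathbb E\sup_t\Big|\sum_k\varepsilon_kZ_k(t)\Big|. \tag{4}
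$$

For an $n\times n$ matrix $Y$, let $\|Y\|_{\infty\to1}=\max_{v,w\in\{\pm1\}^n}v^\top Yw$. A bilinear form on a product of cubes attains its extremes at vertices. Summing over the $d$ coordinates therefore gives

$$
\Big|\sum_{i,j}Y_{ij}\langle\omega_i,\omega_j\rangle\Big|\le A^2d\,\|Y\|_{\infty\to1}\qquad\text{for all }\omega_1,\dots,\omega_n\in[-A,A]^d. \tag{5}
$$

**Lemma 1.** *Let $Y$ have zero diagonal and centered entries, and suppose that the pairs $(Y_{ij},Y_{ji})$, $i<j$, are independent. Then*

$$
\mathbb E\|Y\|_{\infty\to1}\le8\Big(n\sum_{i,j}\mathbb EY_{ij}^2\Big)^{1/2}.
$$

*Proof.* By splitting $Y$ into its two triangles, it suffices to prove the bound with constant $4$ when all entries are independent. Let $Y'=(\varepsilon_{ij}Y_{ij})$ and $V=\sum Y_{ij}^2$. By (4), $\mathbb E\|Y\|_{\infty\to1}\le2\mathbb E\|Y'\|_{\infty\to1}$. For $t>0$, Jensen's inequality and $\cosh z\le e^{z^2/2}$ give

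$$
\exp\big(t\,\mathbb E[\|Y'\|_{\infty\to1}\mid Y]\big)\le\sum_{v,w}\mathbb E\big[e^{tv^\top Y'w}\mid Y\big]\le4^ne^{t^2V/2}.
$$

Taking $t=\sqrt{n/V}$ shows that $\mathbb E[\|Y'\|_{\infty\to1}\mid Y]\le2\sqrt{nV}$, which also holds when $V=0$. Finally, $\mathbb E\sqrt V\le\sqrt{\mathbb EV}$. ∎

Fix $\gamma>0$. Call a sequence of functions on $[0,1]$ or $[0,1]^2$ *regular* if it is uniformly bounded and

- under Assumption 3a), each function is constant on the cells of $\mathcal Q$ or $\mathcal Q\times\mathcal Q$;
- under Assumption 3b), each function is Hölder with exponent $\gamma$ and a common constant.

Sums, products, Lipschitz functions and diagonal restrictions of regular sequences are regular. For a map $\tau:[0,1]\to[0,1]$, write $h^\tau$ for the function $h$ with $\tau$ applied to each argument.

**Lemma 2.** *There is a partition $B_1,\dots,B_n$ of $[0,1]$ into sets of measure $1/n$, and a set $\Gamma\subseteq[0,1]$ with $|\Gamma^c|=O_p(u_n(\gamma))$, both determined by $\boldsymbol\lambda$, with the following property. Let $\tau=\lambda_i$ on $B_i$. Then every regular sequence $h_n$ satisfies $|h_n^\tau-h_n|\le Cu_n(\gamma)$ whenever all arguments lie in $\Gamma$. In particular,*

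$$
\|h_n^\tau-h_n\|_{L^1}=O_p(u_n(\gamma)).
$$

*Proof.* Let $P_1,\dots,P_m$ be the parts of $\mathcal Q$ under Assumption 3a). Under Assumption 3b), let them be $m=\lceil n^{1/(1+2\gamma)}\rceil$ intervals of equal length partitioning $[0,1]$. Let $N_k$ count the indices $i$ with $\lambda_i\in P_k$.

Give these $N_k$ indices disjoint subsets of $P_k$, each of measure $\min\{1/n,|P_k|/N_k\}$. Let $\Gamma$ be the union of these subsets over all $k$. Then distribute $\Gamma^c$ among the indices so that each receives total measure $1/n$. This defines the $B_i$. Since $N_k$ is binomial,

$$
\mathbb E|\Gamma^c|=\sum_k\mathbb E\big(|P_k|-N_k/n\big)_+\le\sum_k\sqrt{|P_k|/n}\le\sqrt{m/n}\le Cu_n(\gamma).
$$

For $l\in\Gamma$, the points $l$ and $\tau(l)$ lie in the same $P_k$. For arguments in $\Gamma$, the difference $|h_n^\tau-h_n|$ is therefore zero under Assumption 3a), and at most $Cm^{-\gamma}\le Cu_n(\gamma)$ under Assumption 3b). The remaining arguments contribute at most $C|\Gamma^c|$ to the $L^1$ norm. ∎

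## Appendix B. Proof of Theorem 2

### B.1 The population minimizer

**The domain.** Let $\mathcal C$ be the closed convex cone of symmetric kernels $K\in L^2(\mu_n^{\otimes2})$ for which $T_K$ is positive. By the spectral theorem, its elements of finite trace are the kernels

$$
K(l,l')=\langle\eta(l),\eta(l')\rangle,\qquad\eta\in L^2(\mu_n;\ell^2),\qquad\text{with }\operatorname{Tr}T_K=\int\|\eta\|_2^2\,d\mu_n. \tag{6}
$$

This set contains every $\mathcal Z_d^{\ge0}(A)$. It is weak\* closed in the trace class, since symmetry and positivity are tested against rank-one operators.

Conversely, keeping finitely many coordinates of $\eta$ and truncating their values approximates $K$ in trace norm. Replacing each coordinate $\eta_k$ by $N^2$ copies of $\eta_k/N$ preserves the kernel, and for large $N$ brings the values into $[-A,A]$. Hence $\mathcal Z^{\ge0}$ is the set (6), for every $A$.

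**Uniqueness and existence.** The functional $\mathcal I_n$ is continuous and strictly convex on $L^2$, and the trace is linear. This gives uniqueness.

On $\mathcal C$ we have $\operatorname{Tr}T_K=\sum_k\langle T_K\phi_k,\phi_k\rangle$ for a fixed orthonormal basis $(\phi_k)$. This is a sum of non-negative continuous linear functionals. Thus the trace, like $\mathcal I_n$, is weakly lower semicontinuous on $\mathcal C$. If $\xi_n>0$, then

$$
\|K\|_{L^2(\mu_n^{\otimes2})}\le\operatorname{Tr}T_K\le\mathcal J_n[K]/\xi_n.
$$

A minimizing sequence therefore has a weak limit point in $\mathcal C$. This point has finite trace and is a minimizer.

**Block models.** Under Assumption 3a), replace $\eta$ in (6) by its average on each part of $\mathcal Q$. This replaces $K$ by its average on each cell of $\mathcal Q\times\mathcal Q$. By Jensen's inequality, neither term of $\mathcal J_n$ increases. It therefore suffices to minimize the convex function

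$$
\sum_{k,k'}\pi_k\pi_{k'}\sum_x\tilde f_{kk'x}\,\ell(\tilde K_{kk'},x)+\xi_n\sum_k\pi_k\tilde g_k\tilde K_{kk}
$$

over positive semi-definite $\kappa\times\kappa$ matrices $\tilde K$. Here $\pi_k$ are the measures of the parts, and $\tilde f_{kk'x},\tilde g_k$ are the values of the weights on the cells.

The value at $\tilde K=0$ is at most $2M$. The weights are at least $M^{-1}$, and $\ell(y,0)+\ell(y,1)\to\infty$ as $|y|\to\infty$. So the sublevel set at height $2M$ is compact and bounded uniformly in $n$. A minimizer exists in this set, and its rank is at most $\kappa$. This proves part i).

### B.2 Convergence of the Gram matrix

Write $u_n=u_n(\gamma)$, $G_{ij}=\langle\widehat\omega_i,\widehat\omega_j\rangle$ and $G^*_{ij}=K_n^*(\lambda_i,\lambda_j)$. All the $O_p$ bounds below are uniform over the choice of minimizer.

Every matrix $(K_n^*(l_i,l_j))_{i,j}$ is positive semi-definite, and $\operatorname{Tr}T_{K_n^*}=\int K_n^*(l,l)\,d\mu_n$. Under (I), both facts follow from the block form above. Under (II), they follow from Mercer's theorem: a continuous kernel on $[0,1]^2$ that defines a positive operator, for a finite measure of full support, is a uniformly convergent sum $\sum_k\eta_k(l)\eta_k(l')$.

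**Step 1: Bounding from above.** Under (I), let $G^\circ=G^*$. Under (II), let

$$
G^\circ_{ij}=K_n^*\big(\lceil d\lambda_i\rceil/d,\ \lceil d\lambda_j\rceil/d\big).
$$

Almost surely, the rounded points take at most $d$ values. In both cases, then, $G^\circ$ is positive semi-definite of rank at most $d$, depends only on $\boldsymbol\lambda$, and satisfies

$$
\max_{i,j}|G_{ij}^\circ|\le A',\qquad\max_{i,j}|G^\circ_{ij}-G^*_{ij}|\le C\delta_n. \tag{7}
$$

It is thus the Gram matrix of vectors in $\mathbb R^d$ of length at most $\sqrt{A'}\le A_1$. These vectors are feasible, with or without the constraint involving $A_2$. Optimality of $\widehat{\boldsymbol\omega}$, together with (2) and (1), gives

$$
F_n(G)-F_n(G^\circ)\le e_n\big(F_n(G)+F_n(G^\circ)\big)\le Ce_n\Big(1+\frac1{n^2}\sum_{i\ne j}f_{ij}\Big)=O_p(s_n). \tag{8}
$$

**Step 2: Bounding from below.** Put $\Delta=G-G^\circ$. Let $H_{ij}=f_{ij}\,\ell'(G^\circ_{ij},a_{ij})$ for $i\ne j$, and $H_{ii}=0$. We have $\ell''\ge c$ on $[-A_2,A_2]$ and $f_{ij}\ge M^{-1}$. Taylor's theorem, applied to each entry, gives

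$$
F_n(G)-F_n(G^\circ)\ge\frac c{n^2}\sum_{i\ne j}\Delta_{ij}^2+\frac1{n^2}\sum_{i,j}H_{ij}\Delta_{ij}+\frac{\xi_n}n\sum_ig_i\Delta_{ii}.
$$

To split the linear terms into noise and mean, set $Y=H-\mathbb E[H\mid\boldsymbol\lambda]$ and

$$
D_n(l,l')=\sum_x\tilde f_n(l,l',x)\,\ell'(K_n^*(l,l'),x),
$$

$$
\widehat{\mathcal L}(X)=\frac1{n^2}\sum_{i,j}D_n(\lambda_i,\lambda_j)X_{ij}+\frac{\xi_n}n\sum_ig_iX_{ii}.
$$

Since $\ell'$ is Lipschitz, (7) gives $\mathbb E[H_{ij}\mid\boldsymbol\lambda]=D_n(\lambda_i,\lambda_j)+O(\delta_n)$ uniformly in $i\ne j$. Both $D_n$ and the entries of $\Delta$ are bounded, so including the terms $i=j$ in the double sums costs $O(1/n)$. Also $\widehat{\mathcal L}(\Delta)=\widehat{\mathcal L}(G-G^*)+O(\delta_n)$ by (7). Combining these facts with (8), we obtain

$$
\frac c{n^2}\sum_{i,j}\Delta_{ij}^2\le\Big|\frac1{n^2}\sum_{i,j}Y_{ij}\Delta_{ij}\Big|-\widehat{\mathcal L}(G-G^*)+O_p\big(s_n+\delta_n+n^{-1}\big). \tag{9}
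$$

**Step 3: The noise.** Conditionally on $\boldsymbol\lambda$, the matrix $Y$ satisfies the hypotheses of Lemma 1. Moreover, $\mathbb EY_{ij}^2\le\mathbb EH_{ij}^2\le C\,\mathbb Ef_{12}^2\le C/\rho_n$. The lemma and Jensen's inequality give $\mathbb E\|Y\|_{\infty\to1}\le Cn^{3/2}\rho_n^{-1/2}$. Applying (5) to $G$ and to $G^\circ$, we get

$$
\Big|\frac1{n^2}\sum_{i,j}Y_{ij}\Delta_{ij}\Big|\le\frac{2A_1^2d}{n^2}\|Y\|_{\infty\to1}=O_p\Big(\frac d{\sqrt{n\rho_n}}\Big). \tag{10}
$$

**Step 4: The mean.** Take $B_i$ and $\tau$ from Lemma 2, and let $\widehat K=G_{ij}$ on $B_i\times B_j$. Then $\widehat K\in\mathcal Z^{\ge0}$ and $|\widehat K|\le A_2$. Define

$$
\mathcal L(K)=\iint D_n(l,l')K(l,l')\,dl\,dl'+\xi_n\int\tilde g_n(l)K(l,l)\,dl.
$$

Since $\mathcal Z^{\ge0}$ is convex, the function $t\mapsto\mathcal J_n[K_n^*+t(\widehat K-K_n^*)]$ on $[0,1]$ is minimized at $t=0$. Both kernels are bounded, so we may differentiate under the integral at $t=0$. This gives

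$$
\mathcal L(\widehat K)-\mathcal L(K_n^*)\ge0.
$$

The functions $D_n$, $\tilde g_n$, $D_nK_n^*$ and $b_n(l):=\tilde g_n(l)K_n^*(l,l)$ are regular. Since each $B_i$ has measure $1/n$, Lemma 2 gives

$$
\begin{aligned}
\widehat{\mathcal L}(G)&=\iint D_n^\tau\,\widehat K+\xi_n\int\tilde g_n^\tau(l)\widehat K(l,l)\,dl=\mathcal L(\widehat K)+O_p(u_n),\\
\widehat{\mathcal L}(G^*)&=\iint(D_nK_n^*)^\tau+\xi_n\int b_n^\tau=\mathcal L(K_n^*)+O_p(u_n).
\end{aligned}
$$

Hence $-\widehat{\mathcal L}(G-G^*)\le O_p(u_n)$.

Substitute this bound and (10) into (9), and note that $n^{-1}=O(u_n)$. This bounds $n^{-2}\sum\Delta_{ij}^2$ by the right side of (3). Finally, $(G_{ij}-G^*_{ij})^2\le2\Delta_{ij}^2+C\delta_n^2$ by (7), and $\delta_n\le1$. This proves (3). ∎

## Appendix C. Proof of Theorem 1

We use the contraction inequality [13, Theorem 4.12]. If $T\subset\mathbb R^N$ is bounded and the $\varphi_k$ are $\Lambda$-Lipschitz with $\varphi_k(0)=0$, then

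$$
\mathbb E\sup_{t\in T}\Big|\sum_k\varepsilon_k\varphi_k(t_k)\Big|\le2\Lambda\,\mathbb E\sup_{t\in T}\Big|\sum_k\varepsilon_kt_k\Big|. \tag{11}
$$

The empirical minimum is attained by compactness. For the population minimum, take a minimizing sequence of maps $\eta$ and pass to a weak limit in $L^2$. The limit still takes values in $[-A,A]^d$. The corresponding kernels are bounded and converge weakly, as one checks against product functions. The lower semicontinuity in Appendix B.1 then gives a minimizing map $\eta^*$. Denote the minimal value by $v_n$, so that $0\le v_n\le\mathcal J_n[0]\le2M$.

Let $\mathcal X$ be the set of Gram matrices of $n$ vectors in $[-A,A]^d$. Their entries lie in $[-A^2d,A^2d]$. On this interval the loss is at most $Cd^q$, and is $\Lambda$-Lipschitz with $\Lambda=Cd^{q-1}$. By (2) and (1),

$$
\big|\min\mathcal R_n^\xi-\min_{\mathcal X}F_n\big|\le e_n\min_{\mathcal X}F_n\le e_nF_n(0)=O_p(s_n). \tag{12}
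$$

Write $\bar F_n(X)=\mathbb E[F_n(X)\mid\boldsymbol\lambda]$ and $u_n=u_n(\beta)$.

**Step 1: Averaging over the edges.** Condition on $\boldsymbol\lambda$ and apply (4) to the terms with $i<j$. Then condition on the graph as well, and apply (11) with

$$
t_{ij}=f_{ij}X_{ij},\qquad\varphi_{ij}(t)=f_{ij}\big\{\ell(t/f_{ij},a_{ij})-\ell(0,a_{ij})\big\},
$$

where $\varphi_{ij}$ is extended by constants outside $|t|\le f_{ij}A^2d$. The terms with $i>j$ obey the same bound by exchangeability. Thus

$$
\mathbb E\sup_{\mathcal X}|F_n-\bar F_n|\le\frac C{n^2}\,\mathbb E\Big|\sum_{i<j}\varepsilon_{ij}f_{ij}\ell(0,a_{ij})\Big|+\frac{C\Lambda}{n^2}\,\mathbb E\sup_{X\in\mathcal X}\Big|\sum_{i<j}\varepsilon_{ij}f_{ij}X_{ij}\Big|.
$$

The first expectation on the right is at most $Cn\rho_n^{-1/2}$, by its second moment. The second is at most $Cd\,n^{3/2}\rho_n^{-1/2}$, by (5) and Lemma 1 applied conditionally on $\boldsymbol\lambda$. Therefore

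$$
\sup_{\mathcal X}|F_n-\bar F_n|=O_p\big(d^q/\sqrt{n\rho_n}\big). \tag{13}
$$

**Step 2: Bounding from above.** Take $X_{ij}=\langle\eta^*(\lambda_i),\eta^*(\lambda_j)\rangle$. Then $\mathbb E\bar F_n(X)\le v_n$. The quantities averaged in $\bar F_n(X)$ are bounded by $Cd^q$, and those with disjoint index sets are independent. Its variance is therefore $O(d^{2q}/n)$, and

$$
\min_{\mathcal X}\bar F_n\le v_n+O_p(d^q/\sqrt n). \tag{14}
$$

**Step 3: Bounding from below.** Apply Lemma 2 with $\gamma=\beta$. Given vectors $\omega_i\in[-A,A]^d$ with Gram matrix $X$, set $\eta=\omega_i$ on $B_i\cap\Gamma$ and $\eta=0$ on $\Gamma^c$. Let $K\in\mathcal Z_d^{\ge0}(A)$ be the resulting kernel.

The weights $\tilde f_n,\tilde g_n$ are regular and at least $M^{-1}$. For arguments in $\Gamma$, they are therefore at most $1+Cu_n$ times their values at the images under $\tau$. Each $B_i\cap\Gamma$ has measure at most $1/n$, and all integrands are non-negative. It follows that

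$$
v_n\le\mathcal J_n[K]\le(1+Cu_n)\bar F_n(X)+Cd^q/n+C|\Gamma^c|.
$$

The second term on the right accounts for the cells $B_i\times B_i$. The third accounts for the complement of $\Gamma\times\Gamma$, where $K=0$. Since $v_n\le2M$, rearranging gives

$$
\min_{\mathcal X}\bar F_n\ge v_n-O_p(u_n+d^q/n). \tag{15}
$$

Combining (12)–(15) proves the theorem. ∎

## Appendix D. Proof of additional results from Section 3

*Proof of Corollary 3.* Grothendieck's inequality (see [10, Theorem 3.1]) states that

$$
\Big|\sum_{i,j}Y_{ij}\langle v_i,w_j\rangle\Big|\le2\|Y\|_{\infty\to1}
$$

for every real matrix $Y$ and all vectors $v_i,w_j$ in a Euclidean unit ball. Both $G$ and $G^\circ$ are Gram matrices with diagonal entries at most $A_2$. So the factor $2A_1^2d$ in (10) can be replaced by $4A_2$, and the rest of the proof is unchanged. ∎

*The example for Remark 2.* Take the squared loss, $\xi_n=0$ and $\rho_n=1$. Let the subsample consist of all pairs among $k\ge2$ uniformly chosen vertices. Then we may take $f_n=k(k-1)$ and $\tilde g_n=k$, and

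$$
\mathcal J_n[K]=k(k-1)\|K-W\|_{L^2}^2+\text{constant}.
$$

The Hardy–Littlewood series $\sum_{j\ge1}j^{-1}\cos(j\log j+2\pi jt)$ defines a Hölder function of exponent $1/2$ [14, Chapter V, §4]. Let $h$ be a non-zero multiple of it with $|h|\le1/4$, and put $W(l,l')=\tfrac12+h(l+l')$. All three assumptions of [1] hold.

For each $j\ge1$, the operator on $L^2[0,1]$ with kernel $W$ preserves the span of $e^{\pm2\pi\mathrm ijl}$. Its eigenvalues there are $\pm|\widehat h(j)|$, and $|\widehat h(j)|$ is proportional to $1/j$. The spectral positive part $W_+$ of $W$ therefore has infinite trace.

Now $W_+$ is the unique nearest point to $W$ in the closed cone $\mathcal C$. Its finite-rank spectral truncations lie in $\mathcal Z^{\ge0}$ and converge to it in $L^2$. Any minimizer over $\mathcal Z^{\ge0}$ would thus equal $W_+$, which is not in $\mathcal Z^{\ge0}$. Hence there is no minimizer. ∎
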